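# The Cost of Exact Shift and Order Invariance in One-Pass Computation of the Log-Sum-Exp and Softmax Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-sum-exp and softmax functions are normally obtained from the sum $\sigma=\sum_i \exp(x_i-\max_k x_k)$, which is unchanged when the $x_i$ are permuted or shifted by a common constant. We ask whether a deterministic algorithm can keep both invariances, bit for bit, while reading its $n$ floating-point inputs only once. Any two of these three requirements can be met with error $\epsilon$ in $\log\sigma$ by storing two floating-point numbers and $O(\log(n/\epsilon))$ further bits. We prove that meeting all three with error at most $\sqrt u/4$, where $u=2^{-p}$ is the unit roundoff, takes $\Omega(u^{-1/2})$ bits once $n\ge p^2u^{-3/4}$, whatever arithmetic is used internally. An explicit algorithm attains this bound to within a factor polynomial in $p$, $\log(n/\epsilon)$, and the exponent range. In IEEE double precision with $n=10^6$, every such algorithm with 128 bits of state makes an error of at least $0.007$ in $\log\sigma$ on some input.

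## 1. Introduction

Classifiers, statistical inference procedures, and attention layers all evaluate the log-sum-exp function and its gradient, softmax:

$$
y=\log\sum_{i=1}^n \mathrm e^{x_i},\qquad g_j=\frac{\mathrm e^{x_j}}{\sum_{i=1}^n \mathrm e^{x_i}},\quad j=1:n .
$$

Let $x_{\max}$ and $x_{\min}$ be the largest and smallest entries of $x$. To keep the exponentials in range, software works with the *normalizer*

$$
\sigma(x)=\sum_{i=1}^n \mathrm e^{x_i-x_{\max}}\in[1,n],
\qquad y=x_{\max}+\log\sigma,\qquad g_j=\frac{\mathrm e^{x_j-x_{\max}}}{\sigma}. \tag{1.1}
$$

Blanchard, Higham, and Higham [4] analyzed this approach and concluded that the shift by $x_{\max}$ costs essentially nothing in accuracy. Their recommended algorithm [4, Alg. 4.1] finds $x_{\max}$ in one pass and accumulates $\sigma$ in a second. Its normwise relative error in $g$ is at most

$$
\bigl(n+2+2(x_{\max}-x_{\min})\bigr)u+O(u^2), \tag{1.2}
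$$

where $u=2^{-p}$ is the unit roundoff [4, Thm. 4.3].

That algorithm has a further virtue. It forms $\sigma$ and $g$ from comparisons and differences of the entries, so not one bit of either changes when $x$ is replaced by a floating-point vector $x+c\mathbf 1$. Chen and Gong [7] use this property of subtracting the maximum in a defense against the leakage of logits.

Two improvements to the algorithm are desirable. The first is to dispense with the pass that finds $x_{\max}$. The online normalizer of Milakov and Gimelshein [16] does so by rescaling the partial sum whenever the running maximum increases. It retains exact shift invariance, and it is a building block of FlashAttention [8].

The second improvement is reproducibility, in the sense that the result should not depend on the order of the entries. For ordinary sums this is possible in one pass with a few words of storage [2], [9]. For softmax, methods that make the rescaling exact or unnecessary replace $x_{\max}$ by something else, such as an integer exponent [5], [10] or a reference value chosen beforehand [1].

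We show that the two improvements cannot be combined cheaply unless shift invariance is given up. We measure the error of a computed normalizer $\widehat\sigma>0$ by

$$
\eta=\max_x\,\bigl|\log\bigl(\widehat\sigma(x)/\sigma(x)\bigr)\bigr|, \tag{1.3}
$$

where $x$ ranges over all floating-point $n$-vectors. This is the absolute error induced in $y$ and, to first order, the relative error induced in $g$. For deterministic one-pass algorithms with $b$ bits of memory and both exact invariances, we prove three results.

- An error $\eta\le\sqrt u/4$ requires $b+1\ge c_0\min\{u^{-1/2},(n/\log^2n)^{2/3}\}$, where $c_0>0$ is an absolute constant. For long vectors this is exponential in the precision.
- If $64(b+1)^2\log(n+1)\le 1/u$ then $\eta\ge\frac12\log n-\frac12\log\bigl(32p(b+1)^3\bigr)$. Ignoring the data and returning $\sqrt n$ gives $\eta\le\frac12\log n$.
- The exponent $1/2$ in $u^{-1/2}$ cannot be increased, provided that $\log(n/\eta)$ and the exponent range are bounded by polynomials in $p$.

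The lower bounds use no model of rounding errors. They therefore cover compensated summation, fixed-point accumulators, table lookup, and any other device that fits in the available memory.

We know of no earlier lower bound for this problem. The space bounds for streaming attention in [6] concern a different task, in which a query vector is supplied after the keys have been read. The closest work in technique is the reduction of streaming algorithms to linear sketches by Ganguly [12], Li, Nguyen, and Woodruff [15], and Kallaugher and Price [14]. From it we take the idea that inputs leading to the same state generate a lattice of differences that the algorithm cannot see. Those reductions use deletions to cancel the part common to two such inputs. We have no deletions, and the common part matters, because it may contain the maximum. Our main step is to remove its effect by combining shifted copies of such pairs at many scales. We then move through the lattice along a path close to a line segment, an idea familiar from the Steinitz lemma and its use in integer programming [11].

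Section 2 shows that any two of the three requirements are cheap. Section 3 constructs inputs that an algorithm meeting all three cannot distinguish, and section 4 deduces the lower bounds. A nearly matching algorithm is given in section 5. In section 6 we evaluate the bounds for IEEE arithmetic, and we draw conclusions in section 7.

Throughout, $n\ge2$ and the inputs belong to

$$
\mathbb F=\{M2^E:\ M,E\in\mathbb Z,\ |M|<2^p,\ E_{\min}\le E\le E_{\max}\},
\qquad E_{\min}\le -p,\quad E_{\max}\ge1 .
$$

We put $w=E_{\max}-E_{\min}+p$. The formats fp16, fp32, and fp64 are of this form, with $w=40$, $277$, and $2098$. We need two elementary facts.

- **(F1)** If $0\le j\le p$ then $d2^{-j}\in\mathbb F$ for every integer $d$ with $|d|\le2^p$.
- **(F2)** If $H$ is a power of 2 then every element of $\mathbb F$ of magnitude at least $2^{p-1}H$ is a multiple of $H$.

A *one-pass algorithm with $b$ bits* reads $x_1,\dots,x_n$ in turn and is in one of at most $2^b$ states after each entry. The new state is an arbitrary function of the old state, $x_i$, $i$, and $n$, and $\widehat\sigma$ is an arbitrary positive function of the final state. Thus the algorithm is deterministic, and only the storage carried from one entry to the next is counted.

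An algorithm is *order independent* if permuting $x$ never changes $\widehat\sigma$. Any reduction by an exactly associative and commutative operation has this property. An algorithm is *shift invariant* if $\widehat\sigma(x+c\mathbf 1)=\widehat\sigma(x)$ whenever $x$ and $x+c\mathbf 1$ both lie in $\mathbb F^n$.

## 2. Binned algorithms and error analysis

We first check that no two of the requirements conflict. The next algorithm adapts the binning used in reproducible summation [2], [9]. Given a tolerance $0<\epsilon\le1$ and a bin width $H>0$, define

$$
\lambda=\log(2n/\epsilon),\qquad K=\lceil\lambda/H\rceil,\qquad Q=\lceil 2/\epsilon\rceil,
$$

$$
\beta(t)=\lfloor t/H\rfloor,\qquad \phi(t)=\bigl\lceil Q\,\mathrm e^{\,t-H\beta(t)}\bigr\rceil .
$$

**Algorithm 2.1 (binned normalizer).** *The input is $x\in\mathbb F^n$ together with an anchor $a$. The differences $t_i=x_i-a$ are exact, and $S_0,\dots,S_K$ are integer counters.*

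1. Set $S_0=\dots=S_K=0$ and $t_*=t_1$.
2. For $i=1:n$, carry out the following two steps.
   - If $t_i>t_*$, put $d=\beta(t_i)-\beta(t_*)$, simultaneously replace each $S_k$ by $S_{k-d}$ (by $0$ if $k<d$), and set $t_*=t_i$.
   - Put $k=\beta(t_*)-\beta(t_i)$. If $k\le K$, add $\phi(t_i)$ to $S_k$.
3. Return $\widehat\sigma=\sum_{k=0}^K \mathrm e^{-kH}S_k/\phi(t_*)$.

With $k_i=\beta(t_{\max})-\beta(t_i)$, the value returned is

$$
\widehat\sigma=\sum_{i:\,k_i\le K}\mathrm e^{-k_iH}\,\frac{\phi(t_i)}{\phi(t_{\max})}. \tag{2.1}
$$

This expression is symmetric in the $t_i$. It is also unchanged when a multiple of $H$ is added to all of them.

To bound the error, write $\phi(t)=Q\mathrm e^{t-H\beta(t)}(1+\delta)$ with $0\le\delta\le\epsilon/2$. Each term of (2.1) is then within a factor $1+\epsilon/2$ of $\mathrm e^{x_i-x_{\max}}$. An omitted index has $x_i<x_{\max}-KH$, so the omitted terms of $\sigma$ add up to at most $n\mathrm e^{-\lambda}=\epsilon/2$. The retained terms add up to at least 1. Hence

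$$
\eta\le 2\log(1+\epsilon/2)\le\epsilon. \tag{2.2}
$$

Each counter is at most $n(Q\mathrm e^H+1)\le2\mathrm e^{\lambda+H}$, so the counters occupy

$$
O\bigl((K+1)(\lambda+H)\bigr)\ \text{bits}. \tag{2.3}
$$

Apart from these, only the anchor and the running maximum of $x$ are stored. Taking $H=\lambda$, so that $K=1$, gives the following result.

**Theorem 2.2 (Any two requirements).** *With $H=\lambda$, Algorithm 2.1 has error at most $\epsilon$ and stores at most two floating-point numbers and $O(\log(2n/\epsilon))$ further bits.*

- *For $a=0$ it makes one pass and is order independent.*
- *For $a=x_1$ it makes one pass and is shift invariant.*
- *For $a=x_{\max}$ it makes two passes and has both invariances.*

Rounding $\widehat\sigma$ to $p$ significant bits preserves the invariances and adds only $O(u)$ to the error.

## 3. Inputs with the same computed normalizer

Fix a one-pass algorithm with $b$ bits that is order independent and shift invariant. We will construct two vectors that have different normalizers but the same computed normalizer.

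Choose an even integer $m\ge2$ and integers $0\le J_0\le J$ such that

$$
\binom{m}{m/2}>2^b,\qquad N:=4m2^J\le2^p . \tag{3.1}
$$

Put

$$
h=2^{-J_0},\quad L=2^{J-J_0},\quad \nu=6m(J+1),\quad
n_0=\min\bigl\{2m^2(J+1),\ 5\nu^{3/2}(\log2\nu)^{1/2}\bigr\}, \tag{3.2}
$$

and assume that $n\ge n_0$.

We use only entries $-dh$, where $d$ is an integer with $|d|\le N$, which we call the *depth* of the entry. These entries lie in $\mathbb F$ by (F1). By order independence an input can be regarded as a multiset of depths, and we identify it with the Laurent polynomial $X(z)=\sum_i z^{d_i}$. Union of multisets is then addition, the size of $X$ is $|X|=X(1)$, and multiplication by $z^c$ is a shift. When $|X|=n$ we write $F(X)$ for the computed normalizer. If the least depth in $X$ is 0 then the exact normalizer is $X(\mathrm e^{-h})$.

**Exchanges that leave the result unchanged.** Let $0\le\ell\le J$. For each subset of size $m/2$ of

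$$
\{0,\ 2^\ell,\ 2\cdot2^\ell,\ \dots,\ (m-1)2^\ell\},
$$

present its elements, in order of increasing depth, as the first $m/2$ inputs. By (3.1), two different subsets $A_\ell$ and $A_\ell'$ lead to the same state. After interchanging them if necessary, we have

$$
A_\ell(z)-A'_\ell(z)=z^{i_\ell2^\ell}P_\ell\bigl(z^{2^\ell}\bigr),\qquad
P_\ell(0)=1,\qquad i_\ell+\deg P_\ell\le m-1, \tag{3.3}
$$

where $i_\ell\ge0$ and $P_\ell$ has coefficients in $\{0,\pm1\}$.

Let $C$ be a multiset of $n-m/2$ depths in $[0,N]$. Let $c\ge0$ be an integer for which $z^cA_\ell$ and $z^cA_\ell'$ also have their depths in $[0,N]$. Then $z^{-c}C$ has its depths in $[-N,N]$, and

$$
F(z^cA_\ell+C)=F(A_\ell+z^{-c}C)=F(A'_\ell+z^{-c}C)=F(z^cA'_\ell+C). \tag{3.4}
$$

The outer equalities are shift invariance. The middle one follows by presenting $A_\ell$ or $A_\ell'$ first.

We apply (3.4) only to the pairs $(z^cA_\ell,z^cA'_\ell)$ with

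$$
\begin{aligned}
&0\le c<3m &&\text{if }\ell=0,\\
&c=m+s2^{\ell-1},\quad 0\le s<4m, &&\text{if }1\le\ell\le J,
\end{aligned} \tag{3.5}
$$

where $c$ and $s$ are integers. We call these pairs *exchanges* and number them $(Y_\gamma,Y'_\gamma)$. There are $3m+4mJ\le\nu$ of them. Those with a given $\ell$ involve at most $6m$ different depths, all less than $m+3m2^\ell\le N$. The set $\mathcal D$ of all depths involved therefore lies in $[0,N]$ and has at most $\nu$ elements.

Let $G_\gamma=Y_\gamma-Y'_\gamma$, and let $\Lambda$ be the set of integer linear combinations of the $G_\gamma$.

**Raising a discrepancy to the top.** A single exchange need do no harm. On a fine grid the two sets may have almost the same exponential sum. On a coarse grid their first discrepancy may lie far below an entry that they share, where the algorithm is entitled to ignore it. We now use the fine exchanges to move the coarse discrepancy up to depth $m$.

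We claim that, for $\ell=0:J$,

$$
z^{m+s2^\ell}P_\ell\bigl(z^{2^\ell}\bigr)\in\Lambda,\qquad 0\le s<2m. \tag{3.6}
$$

For $\ell=0$ this polynomial is the difference given by the exchange with $c=m+s-i_0$, which is allowed by (3.5).

Let $\ell\ge1$ and assume (3.6) for $\ell-1$. Write

$$
\zeta=z^{2^{\ell-1}},\qquad P=P_{\ell-1}(\zeta),\qquad D=P_\ell(\zeta^2),\qquad i=i_\ell .
$$

As polynomials in $\zeta$, $P$ has constant term 1 and degree at most $m-1$, and $D$ has degree at most $2(m-1-i)$. The induction hypothesis and the exchanges at level $\ell$ give, respectively,

$$
z^m\zeta^sP\in\Lambda\quad(0\le s<2m),\qquad\quad z^m\zeta^sD\in\Lambda\quad(2i\le s<4m). \tag{3.7}
$$

We extend the second statement to $s=2i-1,2i-2,\dots,0$, in that order, by means of the identity

$$
z^m\zeta^sD=z^m\zeta^sD\cdot P-z^m\zeta^s(P-1)\cdot D .
$$

Expanding $D$ expresses the first term on the right as an integer combination of polynomials $z^m\zeta^kP$ with

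$$
0\le k\le s+2(m-1-i)<2m,
$$

and these lie in $\Lambda$ by (3.7). Expanding $P-1$ expresses the second term as an integer combination of polynomials $z^m\zeta^kD$ with

$$
s<k\le s+m-1<4m,
$$

and these are already known to lie in $\Lambda$. Hence $z^m\zeta^sD\in\Lambda$ for all $0\le s<4m$. The even values of $s$ give (3.6).

The case $\ell=J$, $s=0$, together with $P_J(1)=0$, yields the next result.

**Lemma 3.1 (Raised discrepancy).** *There are sets of depths $V,V'\subset[0,N]$ such that*

$$
V'-V\in\Lambda,\qquad 1\le|V|=|V'|\le m/2,\qquad m\in V',\qquad V\subset\{m+k2^J:k\ge1\}.
$$

**Carrying out the exchanges.** Membership of $\Lambda$ is not yet enough, because an exchange can be applied only when the entries that it removes are present. The integer coefficients behind Lemma 3.1 may be enormous, whereas we have only $n$ entries. We show that a small reserve $B$ of entries suffices if the exchanges are suitably interleaved.

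Let $U$ and $U'$ be multisets of $n-|B|$ depths in $[0,N]$ with $U'-U=\sum_\gamma c_\gamma G_\gamma$, where the $c_\gamma$ are integers. For an integer vector $k=(k_\gamma)$ put

$$
X_k=B+U+\sum_\gamma k_\gamma G_\gamma .
$$

Then $X_k(1)=n$, $X_0=B+U$, and $X_c=B+U'$. We give two choices of $B$ for which $F(X_0)=F(X_c)$, one for each term of the minimum in (3.2).

The first choice is $B=\sum_\gamma Y_\gamma$, for which

$$
|B|+m/2=(3m+4mJ+1)m/2\le2m^2(J+1).
$$

Call $k$ *admissible at* $\theta\in[0,1]$ if $\rho_\gamma:=\theta c_\gamma-k_\gamma\in[0,1]$ for every $\gamma$. In that case

$$
X_k=(1-\theta)U+\theta U'+\sum_\gamma\bigl((1-\rho_\gamma)Y_\gamma+\rho_\gamma Y'_\gamma\bigr),
$$

so the integer coefficients of $X_k$ are nonnegative and $X_k$ is a multiset.

Suppose that $k$ and $k+e_\gamma$ are both admissible at $\theta$, where $e_\gamma$ is a unit vector. Then $\rho_\gamma=1$ for $k$, so $X_k$ contains $Y'_\gamma$, and (3.4) gives $F(X_k)=F(X_{k+e_\gamma})$. The vectors admissible at $\theta$ form a Cartesian product in which each factor is one integer or two consecutive integers. Therefore $F(X_k)$ takes a single value $\Phi(\theta)$ on them.

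Only finitely many $k$ are admissible anywhere, and each is admissible on a closed set of $\theta$. The level sets of $\Phi$ are thus finitely many disjoint closed sets covering $[0,1]$, so $\Phi$ is constant. Since $0$ is admissible at $\theta=0$ and $c$ is admissible at $\theta=1$, we have $F(X_0)=F(X_c)$.

The second choice is smaller for large $m$. Let $\alpha=(\nu\log2\nu)^{1/2}$, and let $B$ contain $\lceil4\alpha\rceil+1$ copies of each depth in $\mathcal D$. Since $\nu\ge12$ we have $\alpha>6$, and so

$$
|B|+m/2\le\nu(4\alpha+3)\le5\nu\alpha .
$$

Say that $k$ is *within $t$ at $\theta$* if all coefficients of $\sum_\gamma(k_\gamma-\theta c_\gamma)G_\gamma$ have magnitude at most $t$. Call $k$ *good* if it is within $4\alpha$ at some $\theta\in[0,1]$. For a good $k$, $X_k$ is a multiset containing every depth in $\mathcal D$, so every exchange can be applied to it in either direction. It is therefore enough to join $0$ to $c$ by unit steps through good vectors.

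We use Hoeffding's inequality [13, Thm. 2 and sec. 6]. It states that a sum of $j$ random variables, each confined to an interval of length $\rho$, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(j\rho^2))$. This holds for independent variables, and also for samples drawn without replacement from a population lying in such an interval.

Take $0=\theta_0<\dots<\theta_R=1$ with $(\theta_{i+1}-\theta_i)|c_\gamma|\le1$ for all $i$ and $\gamma$. Round the components of $\theta_ic$ up or down, independently and without bias. The probability that the result fails to be within $\alpha$ at $\theta_i$ is at most

$$
\nu\cdot2\exp(-2\alpha^2/\nu)=1/(2\nu)<1 .
$$

We can therefore fix roundings $k^{(i)}$ that are within $\alpha$ at $\theta_i$, with $k^{(0)}=0$ and $k^{(R)}=c$.

Consecutive roundings differ by at most 2 in each component, so at most $2\nu$ unit steps lead from $k^{(i)}$ to $k^{(i+1)}$. Take these steps in a uniformly random order. Each step changes each coefficient of $X_k$ by at most 1. The probability that some coefficient, after some number of steps, deviates from its mean by $3\alpha$ or more is at most

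$$
2\nu^2\cdot2\exp\bigl(-18\alpha^2/(8\nu)\bigr)=(2\nu)^{-1/4}<1 .
$$

The mean position after any number of steps is a convex combination of $k^{(i)}$ and $k^{(i+1)}$. It is within $\alpha$ at the same combination of $\theta_i$ and $\theta_{i+1}$. Hence some order of the steps visits only good vectors, and again $F(X_0)=F(X_c)$.

Using the choice of $B$ that corresponds to the minimum in (3.2), we have proved the following.

**Lemma 3.2 (Reserve of entries).** *There is a multiset $B$ of at most $n_0-m/2$ depths in $[0,N]$ such that $F(B+U)=F(B+U')$ whenever $U$ and $U'$ are multisets of $n-|B|$ depths in $[0,N]$ with $U'-U\in\Lambda$.*

**The two inputs.** Write $n-|B|=\omega|V|+r$, with integers $\omega\ge0$ and $1\le r\le|V|$. Since $|V|\le m/2$,

$$
|B|+r\le n_0,\qquad \omega\ge 2(n-n_0)/m .
$$

Define

$$
X=B+rz^0+\omega V,\qquad X'=B+rz^0+\omega V' .
$$

Lemmas 3.1 and 3.2 show that $F(X)=F(X')$.

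Both multisets have least depth 0, so their exact normalizers are $X(q)$ and $X'(q)$, where $q=\mathrm e^{-h}$. By Lemma 3.1,

$$
V'(q)\ge q^m,\qquad V(q)\le q^m\sum_{k\ge1}\mathrm e^{-kL}=q^m\tau,\qquad \tau:=\frac1{\mathrm e^L-1}<1 .
$$

With $W=B(q)+r\le n_0$, it follows that

$$
\frac{X'(q)}{X(q)}\ge\frac{1+\omega q^m/W}{1+\tau\omega q^m/W}.
$$

The right-hand side increases with $\omega q^m/W$, which is at least $2q^m(n-n_0)/(mn_0)$. Finally, one computed value approximates both normalizers, so their ratio is at most $\mathrm e^{2\eta}$. We arrive at our main estimate.

**Theorem 3.3 (Indistinguishable inputs).** *Consider a one-pass algorithm with $b$ bits that is order independent and shift invariant. Let the even integer $m\ge2$ and the integers $0\le J_0\le J$ satisfy (3.1), define $h$, $L$, and $n_0$ by (3.2), and let $n\ge n_0$. Then there are $x,x'\in\mathbb F^n$, with entries in $[-4mL,0]$, such that $\widehat\sigma(x)=\widehat\sigma(x')$ and*

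$$
\mathrm e^{2\eta}\ge\frac{\sigma(x')}{\sigma(x)}\ge\frac{1+\kappa}{1+\kappa\tau},
\qquad \kappa=\frac{2\mathrm e^{-mh}}{m}\Bigl(\frac n{n_0}-1\Bigr),\qquad \tau=\frac1{\mathrm e^L-1}. \tag{3.8}
$$

For (3.8) to be useful, the spacing $h$ should be at most about $1/m$, while the entries must range over an interval of length at least about $m$. A floating-point system contains such a grid when $m^2$ is at most of order $1/u$. This is the source of the threshold $u^{-1/2}$.

## 4. Lower bounds on memory and error

We now choose the parameters in Theorem 3.3. Take $m=2b+2$, so that $\binom m{m/2}\ge2^{b+1}$, and take $J_0=\lceil\log_2m\rceil$, so that

$$
mh\le1,\qquad 2^{J_0}<2m .
$$

First let $J=J_0$, which gives $L=1$ and $\tau=1/(\mathrm e-1)$. Suppose that $8m^2u\le1$ and $n\ge2n_0$. Then (3.1) holds and $\kappa\ge\kappa_0:=2/(\mathrm em)$. Using $\log t\ge1-1/t$ and $\kappa_0\le1/\mathrm e$, we obtain from (3.8)

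$$
\eta\ge\frac{\kappa_0(1-\tau)}{2(1+\kappa_0)}>\frac{0.11}{m}\ge0.11\sqrt{8u}>\frac{\sqrt u}4 .
$$

An error $\eta\le\sqrt u/4$ is therefore possible only if $m>(8u)^{-1/2}$ or $n<2n_0$.

Here $\nu=O(m\log m)$, so $n_0=O(m^{3/2}\log^2m)$. If $n<2n_0$ and $m\le n$, it follows that $m$ is at least a constant multiple of $(n/\log^2n)^{2/3}$. The same conclusion is immediate if $m>n$. This proves the next theorem.

**Theorem 4.1 (Memory needed for accuracy).** *There is an absolute constant $c_0>0$ such that every one-pass, order independent, shift invariant algorithm with $b$ bits and error $\eta\le\sqrt u/4$ satisfies*

$$
b+1\ge c_0\min\Bigl\{u^{-1/2},\ \bigl(n/\log^2n\bigr)^{2/3}\Bigr\}. \tag{4.1}
$$

For example, let $n=1/u$ and ask for an error of order $u$. Theorem 2.2 meets any two requirements with two floating-point numbers and $O(p)$ further bits. Theorem 4.1 shows that all three need $\Omega(2^{p/2})$ bits, even if only half of the digits are required to be correct.

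Next we ask how large the error becomes when the memory is small. Keep $m$ and $J_0$, and choose $J$ so that $\log(n+1)\le L<2\log(n+1)$. Suppose that $16m^2\log(n+1)\le2^p$. Then

$$
4m2^J<16m^2\log(n+1)\le2^p,
$$

so (3.1) holds. In particular $J+1\le p$, and hence $n_0\le2pm^2$.

Let $n\ge n_0$. We have $\tau\le1/n$, $\kappa\le n/n_0$, and $n_0\ge8$, so $\kappa\tau\le1/8$. Also

$$
1+\kappa\ge\frac2{\mathrm em}\cdot\frac n{n_0}\ge\frac n{\mathrm epm^3}.
$$

Therefore

$$
\mathrm e^{2\eta}\ge\frac{8n}{9\mathrm epm^3}\ge\frac n{4pm^3}.
$$

If $n<n_0$ then the last quantity is less than 1, so the bound holds in that case too. Substituting $m=2b+2$ gives the following result.

**Theorem 4.2 (Error with small memory).** *If $64(b+1)^2\log(n+1)\le1/u$ then every one-pass, order independent, shift invariant algorithm with $b$ bits has*

$$
\eta\ge\tfrac12\log n-\tfrac12\log\bigl(32p(b+1)^3\bigr). \tag{4.2}
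$$

The leading term is sharp, since the constant $\widehat\sigma=\sqrt n$ has error at most $\frac12\log n$. If $n=1/u$ and $b$ is bounded by a polynomial in $p$, then (4.2) is $(\frac12-o(1))\log n$ as $p\to\infty$. To leading order, such an algorithm is no more accurate in the worst case than one that ignores its input.

The bounds also apply to softmax algorithms that never form $\sigma$ explicitly. Suppose that one pass produces a summary, and that each $\widehat g_j$ is then obtained from $x_j$ and the summary by a common rule. Suppose also that $\widehat g$ is unchanged by shifts, is permuted along with $x$, and has relative error at most $\epsilon<1$ in the $\infty$-norm. By storing the running maximum as well, we can return $\widehat\sigma=1/\widehat g_k$, where $x_k=x_{\max}$. Since $g_k=\|g\|_\infty=1/\sigma$, this is a one-pass algorithm with both invariances and $\eta\le-\log(1-\epsilon)$.

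## 5. An algorithm with both invariances

We now show that the exponent of $u$ in (4.1) is correct. If the entries of $x$ are close together then a few power sums determine $\sigma$ accurately. If they are far apart then some of them are large, and (F2) restricts the shifts that can occur.

Take $H=2^{-\lceil p/2\rceil}$, with $\lambda$ and $K$ as in section 2, and set

$$
Z=2^{p-1}H,\qquad \Gamma=(K+1)H,\qquad \Delta=2Z+\Gamma .
$$

Then $\lambda\le\Delta=O(u^{-1/2}+\lambda)$.

Sachdeva and Vishnoi [17, Thm. 4.1] show that, for $0<\delta\le1$, the function $\mathrm e^{-t}$ can be approximated on $[0,\Delta]$ with uniform error $\delta$ by a polynomial of degree $O\bigl((\max\{\Delta,\log\delta^{-1}\}\log\delta^{-1})^{1/2}\bigr)$. Fix such a polynomial $\psi$ for $\delta=\epsilon/(2n)=\mathrm e^{-\lambda}$. Its degree is $d=O(\sqrt{\Delta\lambda})$. Replacing the exponential by a polynomial in this way is a standard device in attention algorithms [3], [6].

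**Algorithm 5.1 (normalizer with both invariances).** *The input $x\in\mathbb F^n$ is read once.*

1. During the pass, maintain $x_{\min}$, $x_{\max}$, the exact power sums $\sum_i x_i^j$ for $j=1:d$, and the counters of Algorithm 2.1 with $a=0$.
2. If $x_{\max}-x_{\min}\le\Delta$, return $\sum_i\psi(x_{\max}-x_i)$, evaluated from the power sums.
3. Otherwise, return the result of Algorithm 2.1.

The result is clearly order independent. In step 2 we have $|\widehat\sigma-\sigma|\le\epsilon/2$ and $\sigma\ge1$, so the error is at most $-\log(1-\epsilon/2)\le\epsilon$. In step 3 the same bound follows from (2.2).

To prove shift invariance, let $x$ and $x'=x+c\mathbf 1$ lie in $\mathbb F^n$. They take the same branch, and the value in step 2 depends only on differences. We may therefore assume that $x_{\max}-x_{\min}>\Delta$.

If $x_{\min}\le-Z$ and $x'_{\min}\le-Z$, then both are multiples of $H$ by (F2). So is $c$, and (2.1) is unchanged.

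Otherwise we may assume, by symmetry, that $x_{\min}>-Z$. Then $x_{\max}>Z+\Gamma$, and by (F2) all entries within $\Gamma$ of $x_{\max}$ are multiples of $H$. Thus

$$
x_{\max}-x_i\le\Gamma\quad\Longrightarrow\quad x_{\max}-x_i\in H\mathbb Z . \tag{5.1}
$$

This property involves only differences, so $x'$ has it too.

Consider (2.1) for any vector satisfying (5.1). If $k_i\le K$ then $x_{\max}-x_i<\Gamma$, so $x_{\max}-x_i=k_iH$ and $\phi(x_i)=\phi(x_{\max})$. Conversely, if $x_{\max}-x_i\le KH$ then (5.1) shows that $k_i\le K$. Hence

$$
\widehat\sigma=\sum_{i:\ x_{\max}-x_i\le KH}\mathrm e^{x_i-x_{\max}},
$$

which is the same for $x$ and $x'$.

It remains to count the storage. By (2.3) the counters take $O(u^{-1/2}\lambda^2)$ bits. The $j$th power sum is $2^{jE_{\min}}$ times an integer of magnitude less than $n2^{jw}$. The power sums, together with $x_{\min}$ and $x_{\max}$, therefore take

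$$
O(d^2w+d\log n+w)=O(\Delta\lambda w)=O(u^{-1/2}\lambda^2w)
$$

bits. We collect these facts in a theorem.

**Theorem 5.2 (Memory sufficient for accuracy).** *For every $0<\epsilon\le1$, Algorithm 5.1 is a one-pass, order independent, shift invariant algorithm with error at most $\epsilon$ and*

$$
b=O\bigl(u^{-1/2}\,w\log^2(2n/\epsilon)\bigr).
$$

The function $n/\log^2n$ is increasing for $n\ge\mathrm e^2$, and at $n=p^2u^{-3/4}$ it is of order $u^{-3/4}$. Theorems 4.1 and 5.2 therefore combine as follows.

**Corollary 5.3 (Optimal memory for long vectors).** *Let $p\ge4$, $n\ge p^2u^{-3/4}$, and $0<\epsilon\le\sqrt u/4$. Let $b_*$ be the least number of bits in a one-pass, order independent, shift invariant algorithm with error at most $\epsilon$. Then, for absolute constants $c_1,c_2>0$,*

$$
c_1u^{-1/2}\le b_*+1\le c_2\,u^{-1/2}\,w\log^2(2n/\epsilon).
$$

*In particular, if $w$ and $\log(n/\epsilon)$ are bounded by polynomials in $p$, then $b_*=2^{p/2+O(\log p)}$ as $p\to\infty$.*

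The same arguments give the cost of partial invariance. Suppose that order independence is required, but shift invariance only for multiples of a power of two $H\le1$. Algorithm 2.1 with $a=0$ achieves this with one floating-point number and $O(\lambda^2/H)$ further bits. The proof of Theorem 4.1 uses only shifts by multiples of $h$, and $h$ is a multiple of $H$ when $m\le1/H$. Hence (4.1) remains true with $1/H$ added to the terms of the minimum. For long vectors and $\sqrt u\le H\le1$, the memory needed is thus $1/H$, up to the stored number and a factor $O(\lambda^2)$.

## 6. Numerical values of the bounds

Theorem 3.3 is explicit enough to apply to accumulators of realistic size. Table 6.1 evaluates (3.8) with $L=4$. The first condition in (3.1) follows in each row from the Wallis bound $\binom{2k}{k}\ge4^k/\sqrt{\pi(k+1/2)}$, and the second holds for $p\ge24$. In each row $n_0=2m^2(J+1)$.

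**Table 6.1.** *Lower bounds on $\eta$, rounded down, for one-pass, order independent, shift invariant algorithms with $b$ bits. The bounds hold for both fp32 and fp64 inputs. A dash means that $n<n_0$.*

| $b$ | $m$ | $J_0$ | $J$ | $n_0$ | $n=10^6$ | $n=10^7$ | $n=10^8$ |
|---|---|---|---|---|---|---|---|
| 64 | 68 | 7 | 9 | 92,480 | 0.076 | 0.50 | 1.3 |
| 128 | 132 | 8 | 10 | 383,328 | 0.0070 | 0.10 | 0.58 |
| 256 | 262 | 9 | 11 | 1,647,456 | – | 0.011 | 0.11 |

The online normalizer of [16] stores a maximum and a sum, which take 64 bits in fp32 and 128 bits in fp64. Consider fp64 with $n=10^6$. Any modification that keeps this storage and the shift invariance, and makes the result order independent, has an error of at least $7\times10^{-3}$ on some vector with entries in $[-2112,0]$. On such vectors the first-order bound (1.2) for the algorithm of [4] is about $1.1\times10^{-10}$.

These are worst-case bounds, and the vectors that produce them depend on the algorithm. They do not describe the errors on typical data.

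## 7. Conclusions

Shifting by the largest entry prevents overflow in the exponentials, preserves accuracy, and makes the computed softmax exactly shift invariant. We have shown that the last of these properties limits how far the shifted algorithm can be improved. A deterministic algorithm that retains it, makes one pass, and is independent of the order of the data needs $\Omega(u^{-1/2})$ bits to achieve error $\sqrt u/4$ when $n\ge p^2u^{-3/4}$. The exponent is optimal when $w$ and $\log(n/\epsilon)$ grow at most polynomially with $p$.

For an accurate, order independent implementation in a few words, this leaves two choices, both provided by Algorithm 2.1. One can keep the preliminary pass for $x_{\max}$ and accumulate in integers. Or one can work in a single pass with bins on a fixed grid, and accept that shifting the data may alter the last bits of the result.

Two questions remain open. For $n$ much smaller than $u^{-3/4}$, our lower bound $(n/\log^2n)^{2/3}$ does not match the upper bounds given by Theorem 5.2 and by storing the whole vector. Our results also do not cover randomized algorithms that need only be accurate with high probability on each input.

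## References

[1] S. Achanta. FoldAttention: Declared-reference softmax for fast decode and deterministic backward. arXiv:2609.33410, 2026.

[2] W. Ahrens, J. Demmel, and H. D. Nguyen. Algorithms for efficient reproducible floating point summation. *ACM Trans. Math. Software*, 46(3), 2020.

[3] J. Alman and Z. Song. Fast attention requires bounded entries. In *Advances in Neural Information Processing Systems 36*, 2023.

[4] P. Blanchard, D. J. Higham, and N. J. Higham. Accurate computation of the log-sum-exp and softmax functions. arXiv:1909.03469, 2019. Revised version in *IMA J. Numer. Anal.*, 41(4):2311–2330, 2021. Numbering refers to the arXiv version.

[5] Certunda: Certified rounding for bit-identical LLM inference across independent implementations. arXiv:2612.12468, 2026.

[6] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

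[7] S. Chen and X. Gong. Logit leakage through floating-point bias addition. arXiv:2610.16790, 2026.

[8] T. Dao, D. Y. Fu, S. Ermon, A. Rudra, and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. In *Advances in Neural Information Processing Systems 35*, 2022.

[9] J. Demmel and H. D. Nguyen. Parallel reproducible summation. *IEEE Trans. Comput.*, 64(7):2060–2070, 2015.

[10] M. Dukhan and A. Ablavatski. The two-pass softmax algorithm. arXiv:2001.04438, 2020.

[11] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 16(1), 2020.

[12] S. Ganguly. Lower bounds on frequency estimation of data streams. In *Proc. 3rd International Computer Science Symposium in Russia*, 2008.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

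[14] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *Proc. 52nd ACM Symposium on Theory of Computing*, 2020. arXiv:1905.02358.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. 46th ACM Symposium on Theory of Computing*, 2014.

[16] M. Milakov and N. Gimelshein. Online normalizer calculation for softmax. arXiv:1805.02867, 2018.

[17] S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 9(2):125–210, 2014.
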